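# On Associative Iterated Revision with Framed Belief Algebras: A Derivation of Jeffrey's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief algebras represent conditional beliefs that may be incomplete. A definite revision operator for them was recently obtained from postulates that prescribe which old beliefs to keep. In this paper, we obtain definiteness from *associativity*, which says that two messages have the same effect as their combination. Throughout, the set of worlds is finite and has at least four elements. We first prove a collapse theorem: on ordinary belief algebras, an associative operator that accepts the evidence, invents no information and treats worlds symmetrically must forget everything whenever the evidence is informative. We then equip each belief algebra with a *frame*, the partition of worlds that it speaks about, and give a revision result the common refinement of the two frames. In this setting, associativity, success and the Ramsey test determine the result for every prior and all informative evidence, and it is given by a qualitative form of Jeffrey's rule. No symmetry, independence or maximality postulate is needed. If AGM inclusion is added, exactly one operator remains.

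## 1 Introduction

People seldom learn things first-hand and one at a time. A physician who takes over a ward, for example, hears a colleague's summary of the night and trusts it to do the work of the original reports. The study of how beliefs should respond to such input goes back to the AGM framework [Alchourrón et al., 1985]. Darwiche and Pearl [1997] extended it to sequences of inputs, where the agent must also revise her *conditional* beliefs.

**Motivation.** The classical postulates admit many operators. Meng et al. [2025] argue that cooperating agents need a definite one in order to stay aligned. They represent both beliefs and evidence by belief algebras, and they prove that six postulates single out one operator. However, those postulates largely spell the operator out: they prescribe lexicographic revision for total preorders, use it as an upper bound elsewhere, and ask for the largest result under the bound. This leaves open whether the need for alignment can itself select an operator.

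Their framework makes the question precise, because a belief state can serve as evidence. Suppose one agent receives $B$ and then $C$, while another agent with the same prior $A$ receives only the summary $B\bullet C$. They stay aligned exactly when

$$(A\bullet B)\bullet C=A\bullet(B\bullet C).$$

Indeed, suppose *any* single message $D$ can replace $B$ and $C$ for all priors, and an ignorant agent simply adopts what she is told. Taking that agent as the prior gives $D=B\bullet C$.

**Contributions.** We determine what associativity implies for incomplete conditional beliefs on a finite set of at least four worlds.

- On ordinary belief algebras it is destructive. Together with the first two postulates of Meng et al. and symmetry between worlds, it forces all informative evidence to erase the prior (Theorem 1). Together with their first, second and fourth postulates, it rules out every class of belief algebras strictly larger than the total preorders (Theorem 2).
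- It becomes a source of definiteness once each state records its frame and frames combine by common refinement. Success, the Ramsey test and associativity then force a qualitative Jeffrey rule for all informative evidence (Theorem 3). With AGM inclusion they force it for all evidence (Corollary 1).

Success and the Ramsey test constrain only the unconditional beliefs held after one step. The conclusion fixes every conditional belief after any number of informative messages.

**Organization.** Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the negative results. Section 5 introduces frames and the postulates. Section 6 treats evidence that is a total preorder, and Section 7 treats arbitrary evidence. Section 8 gives an algorithm and discusses the assumptions, and Section 9 concludes.

## 2 Related Work

Nayak [1994] and Benferhat et al. [2000] studied the lexicographic revision of one complete epistemic state by another, and Benferhat et al. [2005] considered partially ordered states. Belief algebras were introduced by Meng et al. [2015]. They are a set-based form of the consistency-preserving preferential relations of Kraus et al. [1990].

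Several characterizations of lexicographic rules follow Arrow [1963] in assuming independence of irrelevant alternatives. Andréka et al. [2002] treated preference relations in this way, and van Benthem [2007] adapted their approach to plausibility update. Chandler and Booth [2019] used forms of independence and neutrality, together with the Darwiche–Pearl postulates, to isolate natural, restrained and lexicographic revision. We derive the independence that we need, and then use Arrow's contagion argument twice. Maynard-Reid and Shoham [2001] and Maynard-Zhang and Lehmann [2003] stressed associativity as a requirement on multi-agent fusion. They met it by recording the sources of beliefs.

The rule of Jeffrey [1965] takes new probabilities on a partition and keeps the old ones within each cell. Spohn [1988] gave a ranking version. Ma et al. [2015] axiomatized a general version in which the evidence assigns a strength to every cell of a partition. Dietrich et al. [2016] characterized the probabilistic rule using a conservativeness axiom. As a construction on choice functions, the rule below is the *resolution* of Cantone et al. [2021]. Thus neither partitions as evidence nor the form of the rule is new. Our contribution is the proof that the rule is forced, even when both prior and evidence are incomplete.

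## 3 Preliminaries

### 3.1 Belief Algebras

Let $W$ be a finite set of worlds with $|W|\ge4$. We write $\bar X$ for $W\setminus X$ and $S+w$ for $S\cup\{w\}$.

**Definition 1** ([Meng et al., 2015]). A *belief algebra* $G$ is a relation $\gg$ between disjoint subsets of $W$ such that:

- (A1) $U\gg\emptyset$ iff $U\ne\emptyset$.
- (A2) $U\gg V$ implies $V\not\gg U$.
- (A3) If $U'\supseteq U\gg V\supseteq V'$ and $U'\cap V'=\emptyset$, then $U'\gg V'$.
- (A4) If $U\gg V$, $U'\gg V'$ and $U\cup V=U'\cup V'$, then $U\cap U'\gg V\cup V'$.

We abbreviate $\{x\}\gg\{y\}$ to $x\gg y$. An algebra is *informative* if it contains a pair $(U,V)$ with $V\neq\emptyset$. Intersections of belief algebras are belief algebras. If a set $\Omega$ of pairs lies in some belief algebra, $\mathrm{Gen}(\Omega)$ is the least such algebra.

We identify a total preorder with its *complete* belief algebra (CBA), in which $U\gg V$ iff some world of $U$ strictly precedes all worlds of $V$. A CBA is generated by its comparisons of single worlds [Meng et al., 2025]. A *linear model* of $G$ is a linear order whose CBA contains $G$.

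The first four postulates of Meng et al. [2025] are as follows, where $A$ is the prior and $B$ the evidence.

- (RA1) $B\subseteq A\bullet B$.
- (RA2) $A\bullet B=\mathrm{Gen}(\Omega)$ for some $\Omega\subseteq A\cup B$.
- (RA3) If $A,B$ are CBAs, so is $A\bullet B$.
- (RA4) If $A,B$ are CBAs and $x,y$ are tied in $B$, then $x\gg y$ holds in $A\bullet B$ iff it holds in $A$.

In proofs we write $AB$ for $A\bullet B$.

### 3.2 Belief as a Choice Function

The next lemma is essentially the representation theorem of Aizerman and Malishevski [1981]. We include a proof for completeness.

**Lemma 1.** *Let $G$ be a belief algebra. Every nonempty $S\subseteq W$ has a least subset $c(S)=c_G(S)$ with $c(S)\gg S\setminus c(S)$. This set is nonempty, and a pair of disjoint sets $U,V$ with union $S$ satisfies $U\gg V$ iff $c(S)\subseteq U$. Moreover, for nonempty $T\subseteq S$:*

- *(C1) $c(S)\cap T\subseteq c(T)$.*
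- *(C2) If $c(S)\subseteq T$, then $c(T)=c(S)$.*
- *(C3) $x\in c(S)$ iff $x$ is the first world of $S$ in some linear model of $G$.*
- *(C4) If $u\in T\setminus c(S)$, $w\notin S$, and $w\gg x$ for all $x\in S\setminus T$, then $u\notin c(T+w)$.*

*Proof.* The family of $U\subseteq S$ with $U\gg S\setminus U$ contains $S$ by (A1). It is closed upwards by (A3) and under intersection by (A4), and it omits $\emptyset$ by (A3) and (A1). This gives the opening claims.

If $x\in T\setminus c(T)$, then $S\setminus\{x\}\gg\{x\}$ by (A3), which proves (C1). If $c(S)\subseteq T$, then (A3) gives $c(T)\subseteq c(S)$, and (C1) gives the reverse inclusion. This proves (C2).

For (C3), the "if" part is immediate. Conversely, build a linear order by repeatedly taking a world from $c(R)$, where $R$ is the set of remaining worlds. Every such order is a model by (C1). Given $x\in c(S)$, take worlds outside $S$ for as long as possible. At that point $c(R)\subseteq S\subseteq R$, so $x$ can be taken next by (C2).

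For (C4), (C1) excludes $u$ and all of $S\setminus T$ from $c(S+w)$. Then $c(T+w)=c(S+w)$ by (C2). ∎

So $c_G(S)$ consists of the most plausible worlds given $S$, and $c_G(W)$ describes the unconditional beliefs. We use four consequences freely:

- $G$ is the intersection of its linear models.
- $G\subseteq G'$ iff $c_{G'}(S)\subseteq c_G(S)$ for all $S$.
- Intersecting algebras takes the union of their choice functions.
- $G$ is informative iff $c_G(W)\ne W$.

## 4 Exploring Associativity on Belief Algebras

We begin with an example in which a summary breaks alignment.

**Example 1.** Let $A$ be $1\prec2\prec3\prec4$, let $B$ be generated by $3\gg1$, and let $C$ be $3\prec1\sim2\sim4$. For the operator of Meng et al. [2025], the upper bound on $A\bullet B$ is $2\prec3\prec4\prec1$, and $A\bullet B$ is $2\prec3\prec1\sim4$. Also $B\bullet C=C$, since $B\subseteq C$. Hence

$$(A\bullet B)\bullet C=(3\prec2\prec1\sim4),\qquad A\bullet(B\bullet C)=(3\prec1\prec2\prec4).$$

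The two agents order worlds 1 and 2 in opposite ways.

The difficulty is not specific to that operator. Call $\bullet$ *neutral* if it commutes with every permutation of $W$. Following Meng et al., a formula with set of worlds $X\neq\emptyset$ is represented by $G_X=\mathrm{Gen}(\{(X,\bar X)\})$.

**Theorem 1.** *Let $\mathcal D$ be a class of belief algebras that is closed under permutations and contains every $G_X$. Suppose $\bullet:\mathcal D\times\mathcal D\to\mathcal D$ is associative and neutral and satisfies (RA1) and (RA2). Then $A\bullet B=B$ for all $A\in\mathcal D$ and all informative $B\in\mathcal D$.*

The proof uses the following consequence of (RA1) and (RA2).

**Lemma 2.** *Assume (RA1) and (RA2). Let $B$ be a CBA with last level $T$, and let $M$ be a linear model of $A$. Then $AB$ has a linear model that ends with $T$ ordered as in $M$.*

*Proof.* Write $AB=\mathrm{Gen}(\Omega)$ with $\Omega\subseteq A\cup B$. Take a linear model $L$ of $AB$, which ends with $T$ by (RA1). Reorder $T$ according to $M$ to obtain $L'$.

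Let $(U,V)\in\Omega$ with $V\ne\emptyset$. If $U\cup V\not\subseteq T$, its first world is the same in $L$ and $L'$. If $U\cup V\subseteq T$, the pair is not in $B$, so it is in $A$ and holds in $M$. In both cases it holds in $L'$, so $L'$ is a model of $\mathrm{Gen}(\Omega)$. ∎

*Proof of Theorem 1.* Write $A\trianglelefteq B$ if $AB=B$. This relation is transitive by associativity, and $A\subseteq B$ implies $A\trianglelefteq B$ by (RA1) and (RA2). Let $F_a=G_{\{a\}}$, which is the CBA with $a$ first and all other worlds tied. Let $N_a=G_{W\setminus\{a\}}$.

We first show $F_a\trianglelefteq N_a$. A linear model of $F_aN_a$ starts with some $b\neq a$. By neutrality, every $b\ne a$ starts such a model. A pair $(U,V)\in F_a$ with $V\ne\emptyset$ has $a\notin V$, so it fails in one of these models. Thus (RA2) can use no such pair, and $F_aN_a=N_a$.

For $b\ne a$ we have $N_a\subseteq F_b$, so $F_a\trianglelefteq F_b$. For any enumeration $a_1,\dots,a_n$ of $W$, it follows that

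$$AF_{a_1}\cdots F_{a_n}=AF_{a_n}.$$

By Lemma 2, moving $a$ to the front of a linear model of any $D\in\mathcal D$ gives a linear model of $DF_a$. So $a_n\prec\dots\prec a_1$ is a model of $AF_{a_n}$. The enumeration was arbitrary, so every order starting with $a$ is a model of $AF_a$. With (RA1), this gives $AF_a=F_a$.

Finally, let $B$ be informative and choose $a\notin c_B(W)$. Then $N_a\subseteq B$, and $A\trianglelefteq F_a\trianglelefteq N_a\trianglelefteq B$. ∎

One might try to escape by using a smaller class of states, such as semiorders or interval orders. This fails if (RA4) is kept, even without neutrality.

**Theorem 2.** *Let $\mathcal D$ be a class of belief algebras containing all CBAs. If an associative operator on $\mathcal D$ satisfies (RA1), (RA2) and (RA4), then every member of $\mathcal D$ is a CBA.*

*Proof.* For each pair $\{x,y\}$, fix a CBA $C_{xy}$ whose last level is $\{x,y\}$ and whose other levels are singletons. Let $A\in\mathcal D$. By (RA1), $AC_{xy}$ is either $C_{xy}$ or one of its two linear refinements. Write $x\triangleright y$ if $x\gg y$ holds in $AC_{xy}$. By Lemma 2, this implies $x\gg y$ in $A$.

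Let $L$ be a linear order and consider $(LA)C_{xy}=L(AC_{xy})$. If $\triangleright$ relates $x$ and $y$, this algebra orders them as $\triangleright$ does, by (RA1). Otherwise it orders them as $L$ does, by (RA4). By Lemma 2 the same comparison holds in $LA$. Thus $LA$ is a linear order, obtained by completing $\triangleright$ with $L$.

Suppose $x\triangleright z$, but neither $x\triangleright y$ nor $y\triangleright z$. An order $L$ with $z\prec y\prec x$ would then give a cycle in $LA$. So $\triangleright$ is asymmetric and negatively transitive, and is therefore the strict part of a total preorder $E$. We have $E\subseteq A$. Every linear model $L$ of $E$ satisfies $L=LA\supseteq A$, so also $A\subseteq E$. ∎

## 5 Belief Algebras with Frames

Evidence can fail to compare two worlds for different reasons. It may not distinguish them at all, or it may distinguish them and leave their order open. A belief algebra does not record which is the case, so we add this information.

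A *frame* is a partition $\pi$ of $W$ into *cells*. An example is the partition induced by the variables that a message mentions. A *ranking of $\pi$* is a total preorder whose levels are exactly the cells of $\pi$.

**Definition 2.** A *framed belief algebra* (FBA) is a pair $A=(\pi_A,G_A)$, where $\pi_A$ is a frame and $G_A$ is the intersection of a nonempty family of rankings of $\pi_A$.

By Lemma 1, an FBA is simply a belief algebra on the set of cells. Every ordinary belief algebra occurs with the *discrete* frame, whose cells are singletons. We write $c_A$ for the choice function of $G_A$ and $[x]_A$ for the cell of $x$. We call $A$ informative if $G_A$ is. The definition gives at once:

- (F) For $x\in S$, whether $x\in c_A(S)$ depends only on $[x]_A$ and on which cells meet $S$.

The *restriction* $A|S$ is the FBA on $S$ obtained by restricting the cells and rankings. Every FBA on $S$ is the restriction of one on $W$, since $\bar S$ can be appended as a last cell.

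A ranking is regarded as an FBA whose frame consists of its levels. For $\emptyset\ne X\ne W$, the *fact* $P_X$ is the ranking $X\prec\bar X$. It is the only FBA on $\{X,\bar X\}$ that believes $X$. We let $\top=P_W$ be the FBA with one cell, and $O$ the uninformative FBA with discrete frame.

A *revision operator* maps FBAs $A,B$ to an FBA $A\bullet B$ whose frame is the common refinement of $\pi_A$ and $\pi_B$. That is, the result is expressed in the joint vocabulary. We consider three postulates.

- (J1) *Success:* $c_{A\bullet B}(W)\subseteq c_B(W)$.
- (J2) *Ramsey test:* $c_{A\bullet P_X}(W)=c_A(X)$ for all nonempty $X$.
- (J3) *Associativity:* $(A\bullet B)\bullet C=A\bullet(B\bullet C)$.

(J1) says that the unconditional beliefs of the evidence are accepted. (J2) says that believing something given $X$ means believing it after learning $X$. For one boundary case we also use the AGM postulate of inclusion.

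- (J4) *Inclusion:* $c_A(W)\cap c_B(W)\subseteq c_{A\bullet B}(W)$.

**Definition 3.** The *Jeffrey revision* $A\circ B$ has the common refinement as its frame, and its choice function is given by

$$x\in c_{A\circ B}(S)\iff x\in c_B(S)\ \text{ and }\ x\in c_A(S\cap[x]_B).\tag{1}$$

The evidence chooses among its cells, and the prior chooses within them.

**Proposition 1.** *The map $\circ$ is a revision operator satisfying (J1)–(J4). Moreover, $G_{A\circ B}$ is the least belief algebra containing $G_B$ and the restriction of $G_A$ to each cell of $B$.*

*Proof.* For rankings $A',B'$, equation (1) describes the ranking that follows $B'$ and breaks ties by $A'$. Let $A'$ and $B'$ range over families defining $A$ and $B$. The union of the resulting choice functions is the right side of (1), so $A\circ B$ is an FBA.

(J1) and (J2) are immediate, and (J4) follows from (C1). Both sides of (J3) choose $x$ from $S$ exactly when

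$$x\in c_C(S),\qquad x\in c_B(S\cap[x]_C),\qquad x\in c_A(S\cap[x]_C\cap[x]_B).$$

By (1), $G_{A\circ B}$ contains $G_B$ and agrees with $G_A$ within each cell of $B$. Let $G$ be any algebra containing $G_B$ and these restrictions, and let $x\in c_G(S)$. Then $x\in c_B(S)$, and (C1) gives $x\in c_G(S\cap[x]_B)\subseteq c_A(S\cap[x]_B)$. Hence $G\supseteq G_{A\circ B}$. ∎

**Example 2.** Let $\omega_1,\dots,\omega_4$ be the worlds $b\wedge f$, $b\wedge\neg f$, $\neg b\wedge f$ and $\neg b\wedge\neg f$. The message "birds normally fly" can be given the frame $\{\omega_1\},\{\omega_2\},\{\omega_3,\omega_4\}$ and the algebra generated by $\omega_1\gg\omega_2$. Revising the prior $\omega_4\prec\omega_2\prec\omega_3\prec\omega_1$ yields the algebra generated by $\omega_1\gg\omega_2$ and $\omega_4\gg\omega_3$. The agent accepts the message and still believes that non-birds do not fly. Whether $b$ holds is now open.

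## 6 Special Case: Revising by a Ranking

In this section and the next, $\bullet$ is any revision operator satisfying (J1)–(J3).

**Lemma 3.** *For all FBAs $A,B$:*

1. *$G_B\subseteq G_{AB}$.*
2. *If $B$ is a ranking, then $AB=A\circ B$.*

*Proof.* For part 1, the three postulates give

$$c_{AB}(S)=c_{A(BP_S)}(W)\subseteq c_{BP_S}(W)=c_B(S).$$

For part 2, note that an FBA containing a ranking of its own frame equals that ranking. Hence $\top P_S=P_S$, and (J2) gives $c_{A\top}(S)=c_{A\top P_S}(W)=c_A(S)$. Thus $A\top=A=A\circ\top$.

Now let $\emptyset\ne X\ne W$. The same observation gives $P_XP_{\bar X}=P_{\bar X}$. From (J2), (C2) and (J3) we obtain

$$c_{AP_X}(T)=c_A(X)\quad\text{for }T\supseteq X,\qquad c_{AP_X}(\bar X)=c_{AP_XP_{\bar X}}(W)=c_A(\bar X).\tag{2}$$

Let $\emptyset\ne S\subsetneq X$. Both $P_SP_X$ and $P_XP_S$ have the cells $S$, $X\setminus S$ and $\bar X$.

- In $P_SP_X$, the cell $\bar X$ is last by part 1, and $S$ is first by (J2).
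- In $P_XP_S$, the cell $S$ is first by part 1, and the choice from $\bar S$ is $X\setminus S$ by (2).

So both products are the ranking $S\prec X\setminus S\prec\bar X$. It follows that

$$c_{AP_X}(S)=c_{AP_XP_S}(W)=c_{AP_SP_X}(W)=c_{AP_S}(X)=c_A(S).$$

Together with (2), this proves $(AP_X)|X=A|X$ for every $A$ and $X$. Applying this twice to $\bar X$ gives

$$(AP_X)|\bar X=(AP_XP_{\bar X})|\bar X=(AP_{\bar X})|\bar X=A|\bar X.$$

If $T$ meets $X$, part 1 and (C2) give $c_{AP_X}(T)=c_{AP_X}(T\cap X)=c_A(T\cap X)$. Therefore $AP_X=A\circ P_X$.

Finally, a ranking with at least two levels equals $P_{X_1}\circ\dots\circ P_{X_r}$, where the $X_i$ are its proper initial unions of levels. It therefore also equals $P_{X_1}\cdots P_{X_r}$. Associativity of both operators completes the proof. ∎

This special case yields a form of independence for arbitrary evidence. For nonempty $S$, fix a ranking $C_S$ whose first level is $S$ and whose other levels are singletons. For every FBA $D$, Lemma 3 shows that $DC_S$ is determined by $D|S$, and that $(DC_S)|S=D|S$.

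**Lemma 4.** *For all FBAs $A,B,B'$:*

1. *If $B|S=B'|S$, then $(AB)|S=(AB')|S$.*
2. *If $K$ lies within a cell of $B$, then $(AB)|K=A|K$.*
3. *$c_{AB}(S)\subseteq c_{A\circ B}(S)$ for all nonempty $S$.*

*Proof.* If $B|S=B'|S$, then $BC_S=B'C_S$. So $(AB)C_S=(AB')C_S$, which proves part 1. Part 2 follows by taking $B'=\top$. Part 3 follows from part 2, Lemma 3(1) and Proposition 1. ∎

## 7 Revision with Framed Belief Algebras

By Lemma 4, the result contains every belief that Jeffrey revision gives. We must show that it contains no others, although none of (J1)–(J3) explicitly limits what incomplete evidence may add. The strategy is to turn any extra belief into an extra comparison of two worlds.

Call a pair $\{x,y\}$ *open* in an FBA if $x$ and $y$ lie in different cells and neither $x\gg y$ nor $y\gg x$ holds.

**Lemma 5.** *A pair that is open in $B$ is open in $AB$.*

*Proof.* Fix $A$. By Lemma 4(1), the outcome on $\{x,y\}$ is the same for all evidence in which this pair is open. Write $x\to y$ if that outcome is $x\gg y$.

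Suppose $x\to y$, and let $z$ be a third world. Take evidence whose restriction to $\{x,y,z\}$ has singleton cells and is generated by $y\gg z$. Both $\{x,y\}$ and $\{x,z\}$ are open in it. The result contains $x\gg y$ and $y\gg z$, and hence $x\gg z$. Thus $x\to z$. Using $z\gg x$ in place of $y\gg z$ gives $z\to y$.

So either end of an arrow can be replaced by a third world. From $x\to y$ we obtain in turn $x\to z$, $y\to z$ and $y\to x$. This contradicts (A2), so there are no arrows. ∎

We need two constructions. For nonempty $K$ and $w\notin K$, let $K\parallel w$ be the FBA on $K+w$ that has the cells $K,\{w\}$ and allows both rankings.

Next, let $H$ be an FBA on $S$, let $K\subseteq c_H(S)$ be one of its cells, and let $w\notin S$. Define $H^{K,w}$ on $S+w$ by adding the cell $\{w\}$ to a family of rankings defining $H$. Allow $w$ at the front of every ranking, and also immediately after $K$ in the rankings that start with $K$. Then:

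- (E) $H^{K,w}$ restricts to $H$ on $S$ and to $K\parallel w$ on $K+w$. It satisfies $w\gg x$ for all $x\in S\setminus K$.

**Lemma 6.** *Suppose $B|(K+w)=K\parallel w$ and $K+w\ne W$. Then $c_A(K)\subseteq c_{AB}(K+w)$.*

*Proof.* **Step 1.** We show that, for any evidence restricting to $K\parallel w$, the result on $K+w$ depends only on $A|K$.

Let $B^*$ be defined by two rankings. Both begin with $K$ and $w$, in the two possible orders, and then list the remaining worlds in one fixed linear order. The FBA $C_KB^*$ has the same frame as $B^*$ and contains its beliefs. It is therefore $B^*$ or one of the two rankings, and Lemma 5 excludes the rankings. Hence $AB^*=(AC_K)B^*$, which depends only on $A|K$. Lemma 4(1) transfers this to any evidence restricting to $K\parallel w$.

**Step 2.** Keep $w$ fixed. For distinct worlds $a,b\ne w$, consider a prior in which $\{a,b\}$ is open and evidence restricting to $\{a,b\}\parallel w$. Write $a\Rightarrow b$ if the result satisfies $\{a,w\}\gg\{b\}$. By Step 1, this does not depend on the prior or evidence chosen.

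Suppose the lemma fails, and take $u\in c_A(K)\setminus c_{AB}(K+w)$ and $z\notin K+w$. We show that $z\Rightarrow u$. Let $K_0$ be the cell of $A|K$ containing $u$, so $K_0\subseteq c_A(K)$ by (F). Choose $A',B'$ with

$$A'|(K+z)=(A|K)^{K_0,z},\qquad B'|(K+z+w)=(K+z)\parallel w,$$

and put $D=A'B'$.

Step 1 gives $u\notin c_D(K+w)$. By Lemma 4(2) and (E), $D$ satisfies $z\gg x$ for all $x\in K\setminus K_0$. So (C4) gives $u\notin c_D(K_0+w+z)$. The set $K_0$ lies within one cell of $D$, so $u\notin c_D(\{u,z,w\})$ by (F). Since $\{u,z\}$ is open in $A'$, we have $z\Rightarrow u$.

**Step 3.** Let $a,b,d$ be distinct worlds other than $w$, and suppose $a\Rightarrow b$. Take evidence restricting to $\{a,b,d\}\parallel w$. Take a prior whose restriction to $\{a,b,d\}$ has singleton cells and is generated by $b\gg d$.

In every linear model of the result, $a$ or $w$ precedes $b$. By Lemma 4(2), $b$ precedes $d$. Hence $a\Rightarrow d$. With a prior generated by $d\gg a$ instead, $d$ or $w$ precedes $b$ in every model, so $d\Rightarrow b$.

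Since $|W|\ge4$, a third world other than $w$ is available. As in Lemma 5, $z\Rightarrow u$ therefore implies $u\Rightarrow z$. These two statements give $c_D(\{u,z,w\})=\{w\}$, so $w\gg u$ holds in $D$. But $\{u,w\}$ is open in $B'$, which contradicts Lemma 5. ∎

We can now prove the main result.

**Theorem 3.** *Let $W$ be finite with $|W|\ge4$, and let $\bullet$ be a revision operator on FBAs satisfying (J1)–(J3). Then $A\bullet B$ and $A\circ B$ agree on every proper subset of $W$, and*

$$A\bullet B=A\circ B\qquad\text{whenever }A\circ B\ne O.$$

*In particular, $A\bullet B=A\circ B$ for every $A$ and every informative $B$.*

*Proof.* Let $\emptyset\ne S\ne W$. By Lemma 4(3), it suffices to rule out a world $u\in c_{A\circ B}(S)\setminus c_{AB}(S)$. Suppose there is one, and put $K=S\cap[u]_B$. By (1) and (F), we have $K\subseteq c_B(S)$ and $u\in c_A(K)$. By Lemma 4(2), $K\ne S$.

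Choose $w\notin S$ and evidence $B'$ with $B'|(S+w)=(B|S)^{K,w}$. Lemma 4(1) gives $u\notin c_{AB'}(S)$. By (E) and Lemma 3(1), $AB'$ satisfies $w\gg x$ for all $x\in S\setminus K$. So $u\notin c_{AB'}(K+w)$ by (C4). However, $B'|(K+w)=K\parallel w$, and $K+w\ne W$ because $K\ne S$. This contradicts Lemma 6, so the two results agree on proper subsets.

It remains to compare their choices from $W$. Put $T=c_{A\circ B}(W)$, so that $c_{AB}(W)\subseteq T$.

- If $T\ne W$, then (C2) gives $c_{AB}(W)=c_{AB}(T)=c_{A\circ B}(T)=T$.
- If the common frame is not discrete, some proper subset meets every cell, and equality follows from (F).
- In the remaining case, $A\circ B=O$.

Finally, informative evidence excludes the last case, because $G_B\subseteq G_{A\circ B}$. ∎

**Remark 1.** The exception is real. Let $N$ have the discrete frame and the algebra $G_{W\setminus\{v\}}$ for a fixed $v$. Modify $\circ$ to return $N$ whenever $A\circ B=O$ and $B\ne\top$. This preserves (J1) and (J2). It also preserves (J3), because $A\circ N=N$, $A\circ O=O$, and $N\circ C=O\circ C$ for $C\neq\top$.

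**Corollary 1.** *For finite $W$ with $|W|\ge4$, Jeffrey revision is the only revision operator on FBAs satisfying (J1)–(J4).*

*Proof.* We first show that $AO=O$ for all $A$. Put $e(A)=W\setminus c_{AO}(W)$. By Theorem 3, $AO$ agrees with $O$ on proper subsets, so $|e(A)|\le1$ by (C2).

For nonempty $S\subsetneq X\subsetneq W$, the facts $P_S$ and $P_X$ commute. Hence (J1) gives $e(P_S)\cup e(P_X)\subseteq e(P_SP_X)$. The nonempty proper subsets of $W$ form a connected graph under inclusion. If $e(P_X)$ were nonempty for all of them, these sets would therefore all equal one singleton $\{v\}$. But (J4) gives $v\notin e(P_{\{v\}})$.

So $P_XO=O$ for some fact $P_X$. We also have $OO=O$ by (J4), and $(AO)P_X=OP_X$ by Lemma 3. Thus

$$AO=AOO=AOP_XO=OP_XO=O.$$

Now suppose $A\circ B=O$ with $B\ne O$. Then $c_B(W)=W$, and $c_A(K)=K$ for each cell $K$ of $B$. Let $B'$ be a ranking of $\pi_B$ starting with $K$. Since $B'\circ B=B\ne O$, Theorem 3 gives $B'B=B$, so $AB=(AB')B$. By (J4),

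$$c_{AB}(W)\supseteq c_{AB'}(W)=K.$$

This holds for every cell $K$, so $AB=O$. Theorem 3 covers all other inputs, and Proposition 1 gives existence. ∎

**Remark 2.** By Proposition 1, the unique operator satisfies (RA1) and (RA2) on the underlying algebras, and (RA3) and (RA4) on rankings. In the framed setting these four postulates are thus consequences of (J1)–(J4). No upper bound or maximality condition has to be imposed.

## 8 An Algorithm and Discussion

### 8.1 Algorithm

The result of a sequence of revisions never has to be constructed. Iterating (1) gives the following test.

**Algorithm 1: Querying a revision history.**

*In:* FBAs $B_1,\dots,B_t$, a set $S$, and $x\in S$.
*Out:* Whether $x\in c_{B_1\circ\cdots\circ B_t}(S)$.

1. For $i=t,t-1,\dots,1$:
   - if $x\notin c_{B_i}(S)$, return *no*;
   - otherwise replace $S$ by $S\cap[x]_{B_i}$.
2. Return *yes*.

The algorithm makes at most one membership query to each input. For disjoint nonempty $U,V$, we have $U\gg V$ in the result iff the answer is *no* for $S=U\cup V$ and every $x\in V$.

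### 8.2 Discussion

None of the three postulates can be dropped from Theorem 3.

- **Without (J1).** Let $\rho(B)$ have the frame of $B$ and the algebra generated by its comparisons of single worlds. Then $\rho$ is idempotent and fixes rankings, and (1) gives $\rho(B\circ C)=\rho(B)\circ\rho(C)$. So $A\bullet B=A\circ\rho(B)$ satisfies (J2) and (J3).
- **Without (J2).** Returning $G_B$ on the common frame satisfies (J1) and (J3).
- **Without (J3).** Using $\circ$ when $B$ is a ranking, and the previous rule otherwise, satisfies (J1) and (J2).

The treatment of frames is also an assumption. A belief about cells applies to all their worlds, so accepting a fact puts all its worlds first. Natural and restrained revision do not treat facts in this way. We also do not claim that frames are the only enrichment of belief algebras that supports associativity.

Finally, the theorem shows what associativity costs. An old comparison between different cells of informative evidence is lost unless the evidence supports it, even when the two are consistent. In Example 2, the agent loses her belief in $\neg b$. Under (J1) and (J2), no associative operator on FBAs can avoid this. A sender who wants to disturb few beliefs should therefore choose a coarse frame.

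## 9 Conclusion

We studied the requirement that a summary have the same effect as the messages it replaces. On ordinary belief algebras, a neutral operator satisfying (RA1) and (RA2) can meet it only by discarding the prior at every informative input. On framed belief algebras over at least four worlds, the same requirement combines with success and the Ramsey test to force Jeffrey revision for all informative evidence. Adding inclusion makes the operator unique. A natural next question is whether a similar theorem holds when a state is an arbitrary set of total preorders with no common frame.
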